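# One nonlinear time cell can outpredict a large linear network on smooth Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Marzen proposed that time cells are tuned for predictive capacity, and gave evidence that linear dynamics serve this goal best. We determine how much nonlinearity can add when neurons are noiseless, readouts are linear, and the nonlinearity may be tailored to the input statistics. Our main example is the Gaussian signal with autocorrelation $1/(1+t^2)$, the smooth end of their naturalistic family. For it, the optimal predictive capacity of $N$ linear neurons is $\pi^{-1}\log N+O(1)$. In contrast, $N$ uncoupled nonlinear cells come arbitrarily close to $\pi N$, which no $N$-dimensional state can exceed. Matching them takes on the order of $e^{\pi^2N}$ linear neurons, and one cell beats every linear network of 150 neurons. The construction shows that a single first-order scalar equation can approximate any square-integrable function of such an input and finitely many of its derivatives.

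## I. Introduction

Time cells are often modeled as leaky integrators that sample the Laplace transform of a stimulus [1]. Hsu and Marzen [2] compared several objectives for such cells and found that predictive capacity best fits their observed time scales. A mean-field calculation for randomly coupled neurons also led them to suggest that prediction favors linearity. They left general nonlinear networks, and the dependence of capacity on network size, for later work.

The suggestion is most plausible for Gaussian input, because the best predictor given the whole past is then linear. Nonlinearity can help only by saving neurons. Simulations of random networks in Ref. [3] also favored linear ones.

Existing theory does not decide the matter. Ref. [4] bounds the forecasting capacity of any discrete-time network by its size times the peak of the input spectrum, and expects this bound to be looser for forecasting than for memory. Ref. [5] treats very large linear reservoirs, and Ref. [6] treats linear reservoirs with delays. Ref. [7] finds the number of linear states needed for one-step prediction with algebraically decaying memory, and gives an obstruction for uniformly contracting nonlinear networks. Universality theorems [8] let the number of neurons grow with the accuracy. A single unit with delayed feedback can anticipate a signal [9], but its state is infinite-dimensional.

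Here we solve both the linear and the nonlinear optimization problem for one of the inputs of Ref. [2], the former up to an additive constant. The gap in the number of neurons is exponential. To our knowledge, neither this separation nor the single-cell approximation theorem behind it was known.

We first specify the models. We then bound linear networks, construct the nonlinear cells, and compare the two. Proofs are in the appendices.

## II. Setup

The input $x(t)$ is stationary and ergodic, with continuous paths, zero mean and unit variance. Its autocorrelation $R$ is integrable. Its power spectrum is $S(\omega)=\int R(t)e^{-i\omega t}dt$, with maximum $S_{\max}$. Angle brackets denote expectations, and logarithms are natural.

The naturalistic inputs of Ref. [2] have
$$R_\alpha(t)=\frac1{1+|t|^\alpha},$$
with $\alpha$ between 1 and 2. These are valid autocorrelations [10]. At $\alpha=2$ we have $S(\omega)=\pi e^{-|\omega|}$, so $S_{\max}=\pi$. We call an input *analytic* if $\int S(\omega)e^{c|\omega|}d\omega<\infty$ for some $c>0$.

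### A. Models of time cells

A *linear network* of $N$ neurons obeys $\dot f=Wf+vx$, where $W$ is any real $N\times N$ matrix whose eigenvalues have negative real parts. Its readout may also use $x(t)$ itself. Thus the feedforward neuron of Ref. [2] is included and is not counted.

A *stable cell* is a scalar equation
$$\dot f=F(f,x(t)) \tag{1}$$
with a smooth $F$ that satisfies three conditions:

1. $\partial_fF$ is bounded, and $F$ does not depend on $x$ when $|x|$ is large.
2. For some $K$, we have $fF(f,x)\le0$ whenever $|f|\ge K$.
3. $\partial_fF(f,x)\le\mu(x)$ for a bounded continuous $\mu$ with $\langle\mu(x(0))\rangle<0$.

The interval $[-K,K]$ is invariant. The distance between two solutions changes by a factor of at most $\exp\int\mu(x(t))dt$, which tends to zero by the ergodic theorem. A stable cell therefore forgets its initial condition. Starting it at time $-T$ and letting $T\to\infty$ gives its unique stationary response, which is causal and bounded by $K$.

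A *rate network* is the nonlinear model of Ref. [2],
$$\dot f_i=-\omega_if_i+\sum_jJ_{ij}\phi(f_j)+x(t), \tag{2}$$
with $\omega_i>0$ and $\phi$ smooth and bounded. A stationary response of Eq. (2) is a solution that is jointly stationary with $x$.

### B. Memory and predictive capacity

Let $m(\tau)$ be the largest squared correlation between $x(\tau)$ and a linear readout of the state at time 0. As in Ref. [2],
$$MC=\int_{-\infty}^0m(\tau)\,d\tau,\qquad PC=\int_0^\infty m(\tau)\,d\tau .$$
We write $PC_N^{\rm lin}$ for the supremum of $PC$ over linear networks of $N$ neurons.

We use two general facts. The first is the continuous-time form of the bound in Ref. [4]: every square-integrable state with $N$ components has
$$MC+PC\le NS_{\max}. \tag{3}$$
Indeed, if $y$ has zero mean and unit variance, then for every test function $c$,
$$\Big|\int c(\tau)\langle y\,x(\tau)\rangle d\tau\Big|^2\le \mathrm{Var}\int c(\tau)x(\tau)d\tau\le S_{\max}\|c\|_2^2 .$$
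Hence $\int\langle y\,x(\tau)\rangle^2d\tau\le S_{\max}$. Summing over an orthonormal basis of readouts gives Eq. (3).

The second is that $PC$ is *lower semicontinuous*. The error $1-m(\tau)$ is an infimum, over readouts, of continuous functions of the covariance matrix of the state and $x(\tau)$. If these matrices converge for every $\tau$, Fatou's lemma shows that $\liminf PC$ is at least the capacity of the limit. This applies in particular when states converge in mean square.

## III. Results

### A. The horizon of a linear network

The future of an analytic input is determined by its past. Even so, a linear network can see only a short way into that future.

**Theorem 1.** *Let $R(t)=1/(1+t^2)$ and $\tau_N=\pi^{-1}\log[2\pi(N+2)]$. Every linear network of $N$ neurons satisfies*
$$m(\tau)\le\frac1{4(\tau-\tau_N)^3}\qquad(\tau>\tau_N). \tag{4}$$
*Moreover,*
$$\frac{\log N}\pi+\frac14\;\le\; PC_N^{\rm lin}\;\le\;\frac{\log(N+2)}\pi+1.53. \tag{5}$$
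*Uncoupled leaky integrators suffice for the lower bound.*

The upper bound allows oscillatory modes, repeated eigenvalues and arbitrarily large weights. See Appendix A.

### B. What one cell can compute

A cell obeying Eq. (1) stores one number and sees only the present input value. Nevertheless, it can compute derivatives of any order that the input possesses.

**Theorem 2.** *Suppose that $x$ has $C^k$ paths for some $k\ge1$, and that $\dot x(0)\ne0$ almost surely. Let*
$$y=\Phi\big(x(0),\dot x(0),\dots,x^{(k)}(0)\big)$$
*be square integrable, with $\Phi$ a Borel function. For every $\epsilon>0$ there is a stable cell whose response satisfies $\langle(f(0)-y)^2\rangle<\epsilon$.*

The idea is to let the input step the cell through a program. When $x$ crosses a chosen level, it visits the nearby values in order, and each narrow band of values triggers one operation on $f$. The operation acts for as long as $x$ stays in the band, so it is sensitive to $1/|\dot x|$. Signed combinations of bands measure derivatives of $1/|\dot x|$.

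Each crossing resets the cell and then runs a program that evaluates $\Phi$. The cell holds the answer until the next crossing. Appendix B gives the construction.

A simple case already shows a gain. Take the critically damped Langevin particle, which is Gaussian with $R(t)=(1+|t|)e^{-|t|}$. A lone leaky integrator with rate $s$ has
$$PC=\frac{s(2+s)}{2(1+s)^2}+\frac s{2(1+s)}+\frac s{4(2+s)}<\frac54 .$$
The variables $x(0)$ and $\dot x(0)$ are orthonormal, and their covariances with $x(\tau)$ for $\tau>0$ are $(1+\tau)e^{-\tau}$ and $\tau e^{-\tau}$. The capacity of their best combination is the top eigenvalue of $\frac14\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, which is $(3+2\sqrt2)/4\approx1.46$. By Theorem 2, one stable cell approaches this value.

### C. Reaching the largest possible capacity

**Theorem 3.** *Let $x$ be Gaussian and analytic, and let $N\ge1$ and $\epsilon>0$.*

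*(a) There are $N$ uncoupled stable cells with $PC>NS_{\max}-\epsilon$ and $MC<\epsilon$.*

*(b) For a suitable $\phi$, there is a rate network of $2N+1$ neurons that has a stationary response, and all of whose stationary responses have $PC>NS_{\max}-\epsilon$.*

The proof is in Appendix C. Part (a) shows that Eq. (3) is sharp for prediction alone: the cells predict almost as well as possible while having almost no memory capacity. Part (b) shows that the effect survives when the input enters additively.

For Gaussian input with $R(t)=1/(1+t^2)$, we obtain the following comparison.

| Model with $N$ neurons | Supremum of $PC$ |
|---|---|
| Linear network | $\pi^{-1}\log N+O(1)$ |
| Rate network, with $\phi$ optimized | between $\pi\lfloor(N-1)/2\rfloor$ and $\pi N$ |
| Uncoupled stable cells | $\pi N$ |
| Any state | $\pi N$ |

By Eq. (5), the least $n$ with $PC_n^{\rm lin}\ge\pi N$ lies between two constant multiples of $e^{\pi^2N}$. Also $PC_{150}^{\rm lin}<3.13<\pi$. So one stable cell, or a rate network of three neurons, beats every linear network of 150 neurons.

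### D. Other power-law inputs

If we vary the input, the advantage of a single cell is unbounded. The next autocorrelation is approximately a $1/t$ power law for $1/\Omega\ll t\ll1$.

**Theorem 4.** *For $\Omega\ge e^2$, let $x$ be Gaussian with*
$$R(t)=\frac{\arctan\Omega t-\arctan t}{(\Omega-1)t}.$$
*The supremum of $PC$ over single stable cells is $S_{\max}$, whereas*
$$PC_n^{\rm lin}\le C\,\frac{\log(n+2)+\log\log\Omega}{\log\Omega}\,S_{\max}$$
*for all $n$, with an absolute constant $C$.*

Given any $n$ and any factor, there is thus a Gaussian input on which one cell beats all linear networks of $n$ neurons by that factor.

The separation at a fixed size does not require exact smoothness. For $\alpha<2$, the naturalistic input is not even mean-square differentiable.

**Theorem 5.** *Fix $N,n\ge1$ and $\epsilon>0$. There is an $\alpha_0<2$ such that, for Gaussian input with autocorrelation $R_\alpha$ and $\alpha_0<\alpha\le2$, some $N$ uncoupled stable cells have $PC>\pi N-\epsilon$, while*
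$$PC_n^{\rm lin}<\pi^{-1}\log(n+2)+1.53+\epsilon .$$

Appendix D proves both theorems.

## IV. Discussion

Predictive capacity alone does not select linear time cells, even for Gaussian input. On the smoothest naturalistic signal of Ref. [2], linear networks reach a vanishing fraction of the attainable capacity as they grow. Our results do not address the random couplings studied there. They show that the preference for linearity does not extend to optimized networks of the same form.

We do not propose these cells as biological models. Their nonlinearities are tuned to the input statistics and are very steep, and we have no bound on the precision they need. We also have no estimate of $\alpha_0$, and no result for a fixed activation such as $\tanh$. For some inputs nothing can be gained: a Gaussian signal with exponential autocorrelation is best predicted from its present value.

An argument that derives the Laplace transform from prediction therefore needs a further ingredient, such as neuronal noise, a limit on gain, or sufficiently rough input. Finding how much noise restores the advantage of linear cells would be a natural next step.

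## Appendix A: Predictive capacity of linear networks

A readout of a linear network has the form $y=d\,x(0)+\int_0^\infty h(u)x(-u)du$. Its transfer function $r(z)=d+\int_0^\infty h(u)e^{-zu}du$ is rational of degree at most $N$ and is bounded on $\mathrm{Re}\,z\ge0$. If $R(t)=\int_0^\infty Q(\lambda)e^{-\lambda t}d\lambda$, with absolute convergence for $t\ge\tau>0$, then
$$\mathrm{Var}\,y=\frac1{2\pi}\int|r(i\omega)|^2S(\omega)d\omega,\qquad \langle y\,x(\tau)\rangle=\int_0^\infty r(\lambda)Q(\lambda)e^{-\lambda\tau}d\lambda . \tag{A1}$$
We control $r(\lambda)$ by a weighted form of the classical Bernstein–Walsh argument [11].

**Lemma.** *Let $r$ be as above, and put $a=\pi(N+\frac32)$. If $V\ge\frac12\int_{-a}^a|r(i\omega)|^2e^{-|\omega|}d\omega$, then*
$$|r(\lambda)|^2\le\frac V{\pi\lambda}e^{2\lambda\tau_N}\qquad(\lambda>0). \tag{A2}$$

*Proof.* We may assume $r\not\equiv0$. Write $\lambda=a\sinh\beta$ and $\zeta_0=e^\beta$. The map $z=\frac a2(\zeta-\zeta^{-1})$ sends $|\zeta|>1$ conformally onto the complement of $[-ia,ia]$ and preserves the sign of the real part. It sends $\zeta_0$ to $\lambda$ and $e^{i\theta}$ to $ia\sin\theta$.

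The function $r(z(\zeta))$ has at most $N$ poles $\zeta_j$ outside the unit disk, counted with multiplicity, and all have $\mathrm{Re}\,\zeta_j<0$. Remove them by multiplying by the factors $(\zeta-\zeta_j)/(\bar\zeta_j\zeta-1)$, which have modulus one on the unit circle. Each factor has modulus at least $1/\zeta_0$ at $\zeta_0$, because
$$|\bar\zeta_j\zeta_0-1|^2-\zeta_0^2|\zeta_0-\zeta_j|^2=1-\zeta_0^4+2\zeta_0(\zeta_0^2-1)\,\mathrm{Re}\,\zeta_j<0 .$$
The product is analytic on $|\zeta|\ge1$, including infinity, so its log modulus is subharmonic. Hence
$$\log|r(\lambda)|^2\le2N\beta+\int_{-a}^a\rho(\omega)\log|r(i\omega)|^2d\omega . \tag{A3}$$
Here $\rho$ is the probability density of $\omega=a\sin\theta$ when $\theta$ has the Poisson density $\sinh\beta/[2\pi(\cosh\beta-\cos\theta)]$. Explicitly,
$$\rho=\frac{\lambda\sqrt{a^2+\lambda^2}}{\pi(\lambda^2+\omega^2)\sqrt{a^2-\omega^2}}=\frac{\sinh\beta\cosh\beta}{\pi a(\sinh^2\beta+\sin^2\theta)|\cos\theta|}.$$
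Jensen's inequality, applied to $|r|^2e^{-|\omega|}/\rho$, gives
$$\int\rho\log|r|^2\le\log(2V)+\int\rho\,|\omega|+\int\rho\log\rho . \tag{A4}$$

Substituting $u=\sqrt{a^2-\omega^2}$ gives $\int\rho\,|\omega|=(2\lambda/\pi)\operatorname{arsinh}(a/\lambda)$. For the last integral, note that on the unit circle
$$|\cos\theta|=\tfrac12|1+\zeta^{-2}|,\qquad \sinh^2\beta+\sin^2\theta=\tfrac14\zeta_0^2\,|1-\zeta_0^{-2}\zeta^{-2}|^2 .$$
The Poisson averages of the logarithms of the right sides equal their values at $\zeta_0$. Therefore
$$\exp\int\rho\log\rho=\frac{e^{3\beta}}{4\pi\lambda\cosh^2\beta}\le\frac{e^{3\beta}}{4\pi\lambda}.$$
Since $(2N+3)\beta\le(2N+3)\lambda/a=2\lambda/\pi$, Eqs. (A3) and (A4) yield
$$|r(\lambda)|^2\le\frac V{2\pi\lambda}\exp\Big[\frac{2\lambda}\pi\Big(1+\operatorname{arsinh}\frac a\lambda\Big)\Big].$$

Finally, by concavity of the logarithm,
$$\operatorname{arsinh}\frac a\lambda\le\log\Big(1+\frac{2a}\lambda\Big)\le\log(1+2a)+\frac{2a}{1+2a}\Big(\frac1\lambda-1\Big).$$
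It follows that
$$\lambda\Big(1+\operatorname{arsinh}\frac a\lambda\Big)\le1+\lambda\Big[\log(1+2a)+\frac1{1+2a}\Big]\le1+\lambda\log(2a+3)\le1+\pi\lambda\tau_N .$$
As $e^{2/\pi}<2$, Eq. (A2) follows. ∎

**Upper bounds in Theorem 1.** For $R=1/(1+t^2)$ we have $Q(\lambda)=\sin\lambda$, and the lemma applies with $V=\mathrm{Var}\,y$. Using $|\sin\lambda|\le\lambda$ in Eq. (A1),
$$\frac{\langle y\,x(\tau)\rangle^2}V\le\frac1\pi\Big(\int_0^\infty\lambda^{1/2}e^{-\lambda(\tau-\tau_N)}d\lambda\Big)^2=\frac1{4(\tau-\tau_N)^3}.$$
This is Eq. (4). Use it for $\tau\ge\tau_N+4^{-1/3}$, and use $m\le1$ for smaller $\tau$. Then
$$PC\le\tau_N+\tfrac32\,4^{-1/3}<\pi^{-1}\log(N+2)+1.53 .$$

**Lower bound in Theorem 1.** Leaky integrators with rates $s,2s,\dots,Ns$ realize every transfer function $p(z)/\prod_{j=1}^N(1+z/(js))$ with $\deg p<N$. As $s\to\infty$, this converges to $p$ in $L^2(S\,d\omega)$. By lower semicontinuity, it suffices to bound the capacity of the state $(x(0),\dots,x^{(N-1)}(0))$.

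We compare with the Gaussian process $x_0$ that has autocorrelation $\operatorname{sech}(\pi t/2)$ and spectrum $S_0=2\operatorname{sech}\omega$. The addition formula for $\cosh$ gives the classical expansion
$$x_0(t)=\operatorname{sech}\frac{\pi t}2\sum_{j\ge0}\xi_j\tanh^j\frac{\pi t}2,$$
with independent standard normal $\xi_j$. The derivatives of $x_0$ of order below $N$ at 0 span $\xi_0,\dots,\xi_{N-1}$. They therefore predict $x_0(\tau)$ with mean squared error $\tanh^{2N}(\pi\tau/2)$.

Since $S\le\frac\pi2S_0$, the same readout applied to $x$ gives
$$1-m(\tau)\le\frac\pi2\tanh^{2N}\frac{\pi\tau}2\le\frac\pi2\exp(-4Ne^{-\pi\tau}).$$
Integrating $m$ over $0\le\tau\le\pi^{-1}\log4N$, we find
$$PC\ge\frac{\log4N}\pi-\frac12\int_1^\infty\frac{e^{-u}}u\,du\ge\frac{\log 4N}\pi-\frac1{2e}>\frac{\log N}\pi+\frac14 .\qquad∎$$

## Appendix B: Construction of the cell

We prove Theorem 2. Reading a signal from its crossing times is familiar from time encoding [12]. Here the decoding must also take place within the one state variable.

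Bounded continuous functions are dense in $L^2$, so we may assume that $\Phi$ is continuous and $|\Phi|\le L$. Write $X=(x,\dot x,\dots,x^{(k)})$, and fix $0<\eta<1/2$.

The variable $x(0)$ has no atoms. Indeed, the times at which a path takes a given value with nonzero derivative are countable, so the claim follows from stationarity and Fubini's theorem.

**Step 1: choosing levels.** Let $\Xi=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$, and let $t_*$ be the last time before 0 at which $x\in\Xi$. Almost surely $x(0)\notin\Xi$ and $\dot x\neq0$ near time 0. Hence $t_*<0$, and $t_*\to0$ as $n\to\infty$. Fix $n$ so large that, with probability greater than $1-\eta$,
$$t_*>-\infty,\qquad \dot x(t_*)\ne0,\qquad|\Phi(X(t_*))-y|<\eta . \tag{B1}$$

**Step 2: writing programs.** On the event (B1), put $\xi=x(t_*)$ and $\sigma=\operatorname{sign}\dot x(t_*)$. Define $t(u)$ near $u=0$ by $x(t(u))=\xi+\sigma u$ and $t(0)=t_*$. The function $w=dt/du$ is positive and $C^{k-1}$. Let
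$$\mathbf w=(w_0,\dots,w_{k-1})=\big(w(0),w'(0),\dots,w^{(k-1)}(0)\big).$$
By the chain rule,
$$x^{(j)}(t_*)=\sigma\Big(\frac1w\frac d{du}\Big)^{j-1}\frac1w\,\bigg|_{u=0}\qquad(1\le j\le k).$$
So $\Phi(X(t_*))=\Phi_{\xi,\sigma}(\mathbf w)$, where each of the finitely many functions $\Phi_{\xi,\sigma}$ is continuous on $\{w_0>0\}$.

Choose a compact set $\mathcal K\subset\{w_0>0\}$ such that the event $G$, on which (B1) holds and $\mathbf w\in\mathcal K$, still has probability greater than $1-\eta$. Apply the Stone–Weierstrass theorem to $\Phi_{\xi,\sigma}/w_0$. It gives a finite sum
$$P_{\xi,\sigma}(\mathbf w)=w_0\sum_{l=1}^{q}\beta_le^{\gamma_l\cdot\mathbf w}$$
within $\eta$ of $\Phi_{\xi,\sigma}$ on $\mathcal K$.

One register can evaluate this sum by Horner's rule. Start from 0, add $\beta_1w_0$, multiply by $e^{(\gamma_1-\gamma_2)\cdot\mathbf w}$, add $\beta_2w_0$, and continue, ending with multiplication by $e^{\gamma_q\cdot\mathbf w}$. Each pair $(\xi,\sigma)$ thus has a program whose instructions are of two types:
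$$f\mapsto f+\gamma\cdot\mathbf w\qquad\text{or}\qquad f\mapsto e^{\gamma\cdot\mathbf w}f .$$
Let $D$ bound the lengths of these programs. Choose $K$ so that $K/2$ exceeds $L+1$ and the absolute values of all register contents, over all programs and all $\mathbf w\in\mathcal K$.

**Step 3: defining $F$.** Take $h>0$ so small that the zones $|x-\xi|\le(D+1)h$, for $\xi\in\Xi$, are disjoint. Let $\psi$ be smooth, with support in $(0,1)$ and integral one. Suppose that the $l$th instruction of program $(\xi,\sigma)$ has vector $\gamma=(\gamma^0,\dots,\gamma^{k-1})$. Assign to it the pulse
$$p(x)=\sum_{j=0}^{k-1}\gamma^j\frac{(-1)^j}{h^{j+1}}\,\psi^{(j)}\Big(\frac{\sigma(x-\xi)}h-l\Big).$$
The pulses have disjoint supports. Let $a(x)$ be the sum of the multiplication pulses and $b(x)$ the sum of the addition pulses. Choose four more smooth functions:

- $\chi(f)$ equals 1 on $[-K/2,K/2]$ and vanishes outside $(-K,K)$.
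- $Y(f)$ is nondecreasing, has bounded derivative, and vanishes exactly on $[-L-1,L+1]$.
- $c(x)\ge0$ is positive on $\Xi$ and vanishes at distance $h$ or more from $\Xi$.
- $d(x)\ge0$ vanishes exactly on the zones and equals 1 for large $|x|$.

The functions $\chi$ and $Y$ do not depend on $h$. For a large gain $M$, set
$$F(f,x)=\chi(f)\,[a(x)f+b(x)]-Mc(x)f-Md(x)Y(f). \tag{B2}$$
The three terms respectively run the programs, reset the cell, and clip its state.

The first two conditions for a stable cell are immediate. For the third,
$$\partial_fF\le C\big(|a(x)|+|b(x)|\big)-Mc(x),$$
where $C$ depends only on $\chi$. The path visits $\Xi$ with positive probability, so continuity and stationarity give $\langle c(x(0))\rangle>0$. For each $h$, the cell is therefore stable for all large $M$. Its response obeys $|f|\le K$, and $K$ depends on neither $h$ nor $M$.

**Step 4: running a program.** We let $M\to\infty$ and then $h\to0$, along sequences. Fix a path in $G$. For small $h$, the path moves monotonically out of the zone of $\xi$ after time $t_*$, and then avoids all zones until time 0.

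While $0\le\sigma(x-\xi)\le h$, the equation is $\dot f=-Mc(x)f$. So the state at the end of this stage tends to 0 as $M\to\infty$.

The path next crosses the pulses of program $(\xi,\sigma)$ in order. During each pulse, the equation is $\dot f=p(x(t))Z(f)$, where $Z(f)$ is $\chi(f)$ or $f\chi(f)$. Its exact effect is to apply the flow of $Z$ for the signed time
$$\int p(x(t))\,dt=\int p(\xi+\sigma u)\,w(u)\,du=\sum_j\gamma^j\int_0^1\psi(v)\,w^{(j)}\big(h(l+v)\big)dv .$$
Here we integrated by parts. Large excursions inside the pulse do not matter, because the flow of $Z$ is a one-parameter group.

As $h\to0$, this time tends to $\gamma\cdot\mathbf w$. Started from the correct register content, the flow for time $\gamma\cdot\mathbf w$ performs the instruction exactly, since $\chi=1$ between successive register contents. By continuity of the flows, the state on leaving the zone tends to $P_{\xi,\sigma}(\mathbf w)$.

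This limit lies in $(-L-1,L+1)$, where $F$ vanishes when $x$ is outside the zones. The cell therefore holds its value until time 0, and
$$\limsup_{h\to0}\,\limsup_{M\to\infty}|f(0)-y|\le2\eta\qquad\text{on }G .$$

**Step 5: the remaining paths.** Almost every path has $x(0)\notin\Xi$. For small $h$, it stays outside the zones during a short interval ending at 0. There $\dot f=-Md(x)Y(f)$, with $d$ bounded below by a positive number. Hence $\limsup_{M\to\infty}|f(0)|\le L+1$.

Since $|f|\le K$ throughout, we may apply the reverse Fatou lemma twice:
$$\limsup_{h\to0}\,\limsup_{M\to\infty}\big\langle(f(0)-y)^2\big\rangle\le4\eta^2+(2L+1)^2\eta .$$
As $\eta$ was arbitrary, Theorem 2 follows. ∎

## Appendix C: Maximizing predictive capacity

**Proof of Theorem 3(a).** Choose $\omega_*$ with $S(\omega_*)=S_{\max}$. For $1\le j\le N$, let $c_j$ be the restriction of $\cos\omega_*\tau$ to $[(j-1)T,jT]$, normalized in $L^2$. Put $y_j=\int c_j(\tau)x(\tau)d\tau$, so that $\langle y_jx(\tau)\rangle=(R*c_j)(\tau)$.

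As $T\to\infty$, the Fourier transform of $c_j$ concentrates at $\pm\omega_*$. Since $S$ is bounded, continuous and even, $\|R*c_j-S_{\max}c_j\|_2\to0$. Consequently
$$\langle y_iy_j\rangle\to S_{\max}\delta_{ij},\qquad\int_0^\infty(R*c_i)(R*c_j)\,d\tau\to S_{\max}^2\delta_{ij}.$$
The predictive capacity of $(y_1,\dots,y_N)$ thus tends to $NS_{\max}$.

The $y_j$ involve the future, but they can be approximated causally. Polynomials are dense in $L^2(S\,d\omega)$. Indeed, if $g$ is orthogonal to all of them, the Fourier transform of $gS$ is analytic in a strip and has all derivatives zero at the origin, so $gS=0$. Each $y_j$ is therefore a mean-square limit of finite combinations of derivatives of $x$ at 0.

An analytic Gaussian input has smooth paths, and $\dot x(0)$ is a nondegenerate normal variable. By Theorem 2, each $y_j$ is a mean-square limit of responses of stable cells. Lower semicontinuity gives $PC>NS_{\max}-\epsilon$, and Eq. (3) then gives $MC<\epsilon$. ∎

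**Proof of Theorem 3(b).** Let $F_i$ and $f_i$ be the cells and responses from part (a). Extra neurons cannot lower $PC$. It therefore suffices to build a rate network in which $N$ rescaled neurons approximate the $f_i(0)$ in mean square. We store different functions on distant parts of the graph of $\phi$, a device used for feedforward networks by Maiorov and Pinkus [13].

*The network.* Take a common bound $K\ge1$ for the cells, and take $\kappa\ge2$ with $|\partial_fF_i|\le\kappa$ for all $i$. The function $H_i(g,x)=F_i(g,x)+\kappa g$ is nondecreasing in $g$. Its values at $g=\pm K$ show that $|H_i|\le\kappa K$ for $|g|\le K$.

Fix $0<\delta<1$. Choose finitely many disjoint closed intervals $I_l$ of length less than $\delta$ that together contain $x(0)$ with probability greater than $1-\delta$. Choose points $\xi_l\in I_l$. Let $q:\mathbb R\to[1,2]$ be smooth, constant outside a bounded set, and equal to distinct constants $q_l$ on the $I_l$.

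Choose $A_1,\dots,A_N$ so that $0$ and all the numbers $A_iq_l$ are more than $4K$ apart. There is then a smooth, compactly supported $\Psi$ with $|\Psi|\le\kappa K$ and
$$\Psi(g)=g,\qquad\Psi(A_iq_l+g)=(1-\delta)H_i(g,\xi_l)\qquad(|g|\le K).$$
For large $\Lambda$, set $\phi(u)=\Psi(u/\Lambda)$ for $|u|\ge1$ and $\phi(u)=q(\Lambda u)/\Lambda$ for $|u|\le1/2$. In between, use a smooth convex combination of the two. Then $|\phi|\le\kappa K$ and $|\phi(u)-\Psi(u/\Lambda)|\le3/\Lambda$ everywhere. The network is
$$\begin{aligned}
\dot p&=-\Lambda p+x,\\
\dot u_i&=-\Lambda u_i+\Lambda^2\phi(v_i)+\Lambda^3A_i\phi(p)+x,\\
\dot v_i&=-\kappa v_i+\Lambda\phi(u_i)+x .
\end{aligned}$$
It has the form (2) and has $2N+1$ neurons.

Because $\phi$ is bounded, the solution started from zero has bounded second moments, and so does its derivative. The time-averaged laws of the input and state paths are therefore tight, and any limit is a stationary response. This is the usual Krylov–Bogolyubov argument.

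*Its response.* Take any stationary response. Each neuron equals the exponentially weighted integral of its past drive. Write $o(1)$ for a stationary process whose mean absolute value tends to zero as $\Lambda\to\infty$ with $\delta$ fixed, uniformly over responses.

Fix $i$. Put $g=v_i/\Lambda$, and let $\bar g$ be $g$ clipped to $[-K,K]$. From
$$\dot g=-\kappa g+\phi(u_i)+x/\Lambda \tag{C1}$$
we see that $g-\bar g\to0$ in mean square and that $\langle|\dot g|\rangle$ stays bounded. In particular, $\phi(v_i)=g+o(1)$.

Next, $\Lambda p=x+o(1)$. We have $\Lambda\phi(p)=q(\Lambda p)$ unless $|p|>1/2$. That event has probability at most $4/\Lambda^2$, and the discrepancy on it is at most $\Lambda\kappa K+2$. So $\Lambda\phi(p)=q(x)+o(1)$.

It follows that $u_i/\Lambda$ is the exponential average, at rate $\Lambda$, of $g+A_iq(x)+o(1)$. Using the bound on $\langle|\dot g|\rangle$ and the continuity of $x$, we obtain $u_i/\Lambda=\bar g+A_iq(x)+o(1)$. Therefore
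$$\phi(u_i)=\Psi\big(\bar g+A_iq(x)\big)+o(1).$$
Substituting in Eq. (C1) and using the definition of $\Psi$ gives
$$\dot g=F_i(g,x)+E(t),\qquad\limsup_{\Lambda\to\infty}\langle|E|\rangle\le C\delta,$$
where $C$ depends only on the cells.

Let $\mu_i$ be the function in the third stability condition for cell $i$. By Gronwall's inequality,
$$|g(0)-f_i(0)|\le\big(2K+o(1)\big)\exp\Big(\int_{-T}^0\mu_i(x(t))dt\Big)+e^{\kappa T}\int_{-T}^0|E(t)|dt .$$
Choose $T$ large, then $\delta$ small, then $\Lambda$ large. The right side becomes arbitrarily small in probability. Since $\bar g$ and $f_i$ are bounded by $K$ and $g-\bar g\to0$ in mean square, the error is also small in mean square. Lower semicontinuity completes the proof. ∎

## Appendix D: Extension to other inputs

**Proof of Theorem 4.** The input is analytic, so the first claim follows from Theorem 3(a) and Eq. (3).

For the second, multiply the input by $\sqrt{\Omega-1}$. Its autocorrelation becomes $\int_1^\Omega(1+\sigma^2t^2)^{-1}d\sigma$. The corresponding spectrum and Laplace density are
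$$\tilde S(\omega)=\pi\int_1^\Omega e^{-|\omega|/\sigma}\frac{d\sigma}\sigma,\qquad Q(\lambda)=\int_{\lambda/\Omega}^\lambda\frac{\sin u}u\,du .$$
Thus $(\Omega-1)S_{\max}=\pi\log\Omega$ and $|Q(\lambda)|\le\min(\lambda,2)$. For the rescaled input, the supremum of $\langle y\,x(\tau)\rangle^2/\mathrm{Var}\,y$ over readouts is $\tilde m(\tau)=(\Omega-1)m(\tau)$.

For each $1\le\sigma<\Omega$ we have $\tilde S(\omega)\ge\pi\log(\Omega/\sigma)\,e^{-|\omega|/\sigma}$. Applying the lemma to $r(\sigma z)$ gives
$$|r(\lambda)|^2\le\frac{e^{2\lambda\tau_n/\sigma}}{\pi\lambda\log(\Omega/\sigma)}\,\mathrm{Var}\,y .$$
For $\tau\ge2e\tau_n/\Omega$, take $\sigma=\max(1,2\tau_n/\tau)$. Then $\tau_n/\sigma\le\tau/2$, and Eq. (A1) yields
$$\tilde m(\tau)\le C\,\frac{\min(\tau^{-1},\tau^{-3})}{\log(\Omega/\sigma)} .$$
The integral of this bound over $[2e\tau_n/\Omega,\,2\tau_n]$ is at most $C\log\log\Omega$. Its integral over $[2\tau_n,\infty)$ is at most $C$. On the remaining interval $\tilde m\le\Omega$, which contributes at most $2e\tau_n$. Dividing the total by $\pi\log\Omega$ proves the claim. ∎

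**Proof of Theorem 5.** *Nonlinear cells.* Fix $N$ cells that have $PC>\pi N-\epsilon$ at $\alpha=2$. They remain stable for $1<\alpha<2$, because the input is still ergodic and $x(0)$ is still standard normal.

As $\alpha\to2$, the input converges in law, uniformly on bounded time intervals. Indeed, the covariances converge, and the bound $\langle(x(t)-x(s))^2\rangle\le2|t-s|^\alpha$ gives tightness for Gaussian processes.

The state at time 0 of a cell started from zero at time $-T$ is a bounded continuous function of the input path. It differs from the stationary response by at most
$$2K\min\Big(1,\exp\int_{-T}^0\mu(x(t))dt\Big).$$
This is also a bounded continuous function of the path, and at $\alpha=2$ its mean square tends to zero as $T\to\infty$. Hence, for every $\tau$, the covariance matrix of the responses and $x(\tau)$ converges as $\alpha\to2$. Lower semicontinuity gives the first claim.

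*Linear networks.* As $\alpha\to2$, we have $R_\alpha\to R_2$ in $L^1$, so the spectra converge uniformly. The lemma uses only the fixed interval $[-a,a]$. It therefore applies with $V=(1+o(1))\mathrm{Var}\,y$, uniformly over all readouts of linear networks of $n$ neurons.

Expanding $R_\alpha$ in powers of $t^{-\alpha}$ for $t>1$ shows that its Laplace density is
$$Q_\alpha(\lambda)=\sum_{j\ge1}(-1)^{j-1}\frac{\lambda^{j\alpha-1}}{\Gamma(j\alpha)}.$$
This tends to $\sin\lambda$ as $\alpha\to2$.

For $3/2\le\alpha\le2$, the function $1/(1+t^\alpha)$ is analytic on $\mathrm{Re}\,t>0$ and uniformly $O(|t|^{-3/2})$ on $\mathrm{Re}\,t\ge1/4$. Laplace inversion along $\mathrm{Re}\,t=1/4$ gives $|Q_\alpha(\lambda)|\le Ce^{\lambda/4}$. Combining this with the series for $\lambda\le1$ gives $|Q_\alpha(\lambda)|\le C\lambda^{1/2}e^{\lambda/4}$. In particular, Eq. (A1) is valid for $\tau>1/4$.

For $\tau\ge\tau_n+4^{-1/3}$, every linear network of $n$ neurons thus satisfies
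$$m(\tau)\le\frac{1+o(1)}\pi\Big(\int_0^\infty\lambda^{-1/2}|Q_\alpha(\lambda)|e^{-\lambda(\tau-\tau_n)}d\lambda\Big)^2 .$$
The right side is dominated by the integrable function $C(\tau-\tau_n-\frac14)^{-2}$. Its limit as $\alpha\to2$ is at most $1/[4(\tau-\tau_n)^3]$. Integrating as in Appendix A gives
$$\limsup_{\alpha\to2}PC_n^{\rm lin}\le\pi^{-1}\log(n+2)+1.53 .\qquad∎$$

## References

[1] M. W. Howard et al., "A unified mathematical framework for coding time, space, and sequences in the hippocampal region," J. Neurosci. **34**, 4692 (2014).

[2] A. Hsu and S. E. Marzen, "Time cells might be optimized for predictive capacity, not redundancy reduction or memory capacity," arXiv:2010.00504 (2020).

[3] S. Marzen, "Difference between memory and prediction in linear recurrent networks," Phys. Rev. E **96**, 032308 (2017).

[4] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Memory and forecasting capacities of nonlinear recurrent networks," arXiv:2004.11234 (2020).

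[5] A. Hsu and S. E. Marzen, "Strange properties of linear reservoirs in the infinitely large limit for prediction of continuous-time signals," J. Stat. Phys. (2023).

[6] P. Mullarkey and S. Marzen, "New analytic formulae for memory and prediction functions in reservoir computers with time delays," arXiv:2503.19806 (2025).

[7] Y. Song, "The cost of long memory: State, context, and stability complexity in sequence models," arXiv:2610.08816 (2026).

[8] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," Neural Networks **108**, 495 (2018).

[9] H. U. Voss, "The leaky integrator with recurrent inhibition as a predictor," arXiv:1601.07534 (2016).

[10] T. Gneiting and M. Schlather, "Stochastic models that separate fractal dimension and the Hurst effect," SIAM Rev. **46**, 269 (2004).

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

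[12] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," IEEE Trans. Circuits Syst. I **51**, 2060 (2004).

[13] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," Neurocomputing **25**, 81 (1999).
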